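# Minimax Latency and Optimal Hash Allocation for Blockchain-Empowered Federated Learning on Arbitrary Edge Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine, up to logarithmic factors, the least wall-clock time in which blockchain-based federated learning (BFL) can minimize a smooth strongly convex loss. Nodes exchange messages over peer-to-peer (P2P) links with arbitrary latencies and publish blocks when they win a proof-of-work lottery. For every topology, data distribution and hash allocation, the minimax latency is set by the worst bottleneck between two sets of nodes. The lower bound allows unlimited local computation and arbitrary messages, including raw data. The upper bound is attained by an accelerated method that collects gradients at many time scales. We then give an explicit hash allocation that is near-optimal for all condition numbers at once, even against adaptive leader selection. On a ring of $M$ servers with block interval $\tau$ and condition number $\kappa$, the optimal latency is of order $\sqrt{M\tau}+\tau^{3/4}M^{1/4}\sqrt\kappa$, up to logarithms. This can be polynomially smaller than what either the links or the ledger achieve alone.

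## I. Introduction

A BFL system has two ways to move information. P2P links are always available, but reach distant nodes slowly. A block reaches everyone, but blocks are scarce, their authors are random, and an author can publish only what it has already heard.

Nguyen *et al.* [1] combined P2P consensus among edge servers with block mining. They asked how resources, including hash power, should be allocated to minimize latency subject to a model quality constraint. They fixed a training procedure, proved a convergence bound for it, and searched for allocations by reinforcement learning. We ask for the optimum over all training procedures, and for an allocation that attains it.

### A. Related Works

*1) Standard FL:* Arjevani and Shamir [2] proved that $\Omega(\sqrt\kappa)$ rounds are necessary for methods satisfying a span condition. If one of $M$ losses is accessed at a time, the optimal number of accesses is of order $M+\sqrt{M\kappa}$, up to logarithms [3]–[5]. Trade-offs between full gradients and sampled gradients are studied in [6].

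*2) Decentralized and Blockchain-based FL:* Scaman *et al.* [7] obtained optimal rates in terms of the diameter or the spectral gap. For nonconvex stochastic problems, [8] and [9] give optimal times on general graphs, with lower bounds for zero-respecting methods. These models have no ledger. Local and global communication are combined in semi-decentralized FL [10] and in the theory of hybrid networks, where graph-by-graph optimal bounds are known for information dissemination [11]. The BFL studies [1], [12], [13] analyze the latency of particular protocols.

### B. Motivations and Key Contributions

To our knowledge, these works leave three questions open:

- What is the least latency of any BFL protocol on a given network?
- How should P2P communication and mining be combined to attain it?
- Where should hash power be placed, and can adaptive leader selection beat a lottery?

We answer them for smooth strongly convex losses.

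1. We give a formula for the minimax latency under every topology, data distribution and hash allocation (Theorem 1). The converse needs no oracle or span assumption.
2. We design an algorithm that attains the formula up to logarithmic factors. Each of its messages and blocks holds $O(1)$ vectors.
3. We give a polynomial-time hash allocation that is near-optimal among all allocations and all leader rules (Theorem 2).

The algorithm builds on loopless Katyusha momentum [4], [5], nested variance reduction [14], low-diameter decompositions [15] and randomized debiasing [16]. The converse uses the pointer-chasing theorem [17], a moving-cut simulation in the spirit of [18], and smoothing by infimal convolution as in [19].

### C. Paper Organization

Section II gives the model and Section III the main theorems. Section IV describes the algorithm and the allocation. Section V evaluates the formulas on examples, and Section VI concludes. Proofs are in the appendices.

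## II. System Model

### A. Overall System Architecture

Edge servers and devices form a set $\mathcal V$ of $M\ge2$ nodes. They know the network parameters and share a clock and public coins. Local computation is free.

- *P2P links.* A message from $u$ reaches $v$ after time $d(u,v)$, where $d$ is a metric that may take the value $\infty$. We write $d(A,B)$ for the least distance between two sets, and $N_r(A)=\{v:d(A,v)\le r\}$.
- *Mining.* Node $m$ finds blocks according to an independent Poisson process of rate $h_m\ge0$, where $\sum_mh_m=1/\tau$. It fills a block using what it knows at that instant.
- *Ledger.* Each block, with its author and creation time, becomes visible to all nodes after a delay $\delta>0$.

We also consider general *leader rules*. Blocks are then created at total rate $1/\tau$, either as a Poisson process or at times $\tau,2\tau,\dots$. Each author is an arbitrary function of the public coins and the blocks visible so far. This covers every hash allocation, round-robin schedules, and reputation rules computed from the ledger.

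### B. Federated Learning Model

Node $m$ holds a share $w_m>0$ of the data, with $\sum_mw_m=1$, and a private loss $f_m:\mathbb R^D\to\mathbb R$. We write $w(A)$ and $h(A)$ for sums over $A$. The global loss is

$$F(x)=f(x)+\frac\mu2\|x\|^2,\qquad f=\sum_mw_mf_m .$$

**Assumption 1.** Each $f_m$ is convex with $L$-Lipschitz gradient, $\kappa=L/\mu\ge2$, and $F(0)-F^*\le\Delta$, where $F^*=\min F$.

A protocol has *latency* $T$ at accuracy $\epsilon$ if, on every such instance and with probability at least $9/10$, every node outputs by time $T$ a point $x$ with $F(x)-F^*\le\epsilon\Delta$.

A converse needs some limit on communication, since otherwise nodes could send their entire losses. A protocol has *budget* $Q$ if, given the coins and block times, nodes act at finitely many predetermined instants and the record of all transmissions has at most $Q$ bits. Silence counts as a symbol. The contents of the transmissions are unrestricted.

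Throughout, $c,C$ denote positive absolute constants, and $\lambda=\lceil\log_2M\rceil+1$.

## III. System Latency Analysis

### A. Latency under a Given Hash Allocation

**Definition 1 (Posting Time).** For nonempty $A\subseteq\mathcal V$, let

$$R(A)=\min\{r\ge\delta:\ r\,h(N_r(A))\ge1\},$$

with $R(A)=\infty$ if there is no such $r$.

If all nodes of $A$ know a vector, they can publish it in expected time at most $3R(A)$. They send it to $N_{R(A)}(A)$ and wait for a node there to mine a block.

**Definition 2 (Exchange Time).** For nonempty $A,B\subseteq\mathcal V$, let

$$\rho(A,B)=\min\big\{d(A,B),\ \max\{R(A),R(B)\}\big\}.$$

This is the time scale of a round trip between $A$ and $B$ over the faster medium. Define

$$\mathcal T(h)=\max_{A,B}\ \rho(A,B)\Big(1+\sqrt{\kappa\min\{w(A),w(B)\}}\Big).\tag{1}$$

**Theorem 1 (Minimax Latency).** *For every network, all weights, every hash allocation $h$ and every $\epsilon\le10^{-3}$:*

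*(a) Algorithm 1 has latency at most $C\,\mathcal T(h)\,\log^4M\,\log^2\kappa\,\log(1/\epsilon)$.*

*(b) If $D\ge M+C\kappa^{3/2}\log(\kappa Q)$, every protocol with budget $Q$ has latency at least $c\,\mathcal T(h)$.*

*Proof.* See Appendices B and C.

Two sets that each hold a share $p$ of the data can be forced to make about $1+\sqrt{\kappa p}$ round trips. The theorem says that these two-party obstructions are the only ones, although $M$ different losses compete for the same blocks.

**Remark 1 (Finite Precision).** The budget in (b) may be exponential in $D/\kappa^{3/2}$. Algorithm 1 is described with real vectors, but its schedule and random coefficients do not depend on the losses, and each step is Lipschitz. Suppose $\|w_m\nabla f_m(0)\|\le\sqrt{L\Delta}$, as in all our hard instances. Rounding then gives $Q=O(D\log D)$, with a constant depending on the network, $\kappa$ and $\epsilon$. For large $D$, both parts therefore concern the same class of protocols.

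### B. Latency under the Best Hash Allocation

Among $k$ well-separated sets, some set has at most a $1/k$ share of the blocks mined nearby. This suggests the quantity

$$\mathcal T^\circ=\max_{k\ge2}\ \max_{A_1,\dots,A_k}\ \min\Big\{\min_{i\ne j}d(A_i,A_j),\ \delta+k\tau\Big\}\Big(1+\sqrt{\kappa\min_iw(A_i)}\Big),\tag{2}$$

where the sets $A_i$ are nonempty.

**Theorem 2 (Optimal Hash Allocation).**

*(a) Algorithm 2 computes in polynomial time an allocation $h^*$, independent of $\kappa$, such that $\mathcal T(h^*)\le4\lambda^2\mathcal T^\circ$ for every $\kappa$.*

*(b) Under the conditions of Theorem 1(b), every protocol has latency at least $c\,\mathcal T^\circ$ under every leader rule.*

*Proof.* See Appendices C and D.

Thus $\mathcal T^\circ$ is the joint optimum over protocols and leader rules, up to logarithmic factors, and a fixed lottery attains it.

## IV. Algorithm Design

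### A. Gradient Collection

Both algorithms use the following standard decomposition [15].

**Lemma 1 ($s$-Decomposition).** *For each $s>0$, one can partition $\mathcal V$ into at most $\lambda$ classes, and each class into clusters, with two properties. Every cluster lies within distance $2\lambda s$ of one of its nodes, called its center. Distinct clusters of one class are more than $2s$ apart.*

*Proof.* To build a class, let $W$ be the set of unassigned nodes. Pick $v\in W$ and the least $j\ge0$ with

$$|N_{2s(j+1)}(v)\cap W|\le2|N_{2sj}(v)\cap W|.$$

Then $j\le\log_2M$. Make the smaller set a cluster, delete the larger set from $W$, and repeat until $W$ is empty. Each class takes at least half of the unassigned nodes. ∎

The iterates are kept at a *hub*, which is either one node or the ledger. In the second case, all nodes compute the same iterates from the visible blocks and the public coins. Put

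$$T_0=\max_{A,B}\rho(A,B),\qquad T_1=\max_{A,B}\rho(A,B)\sqrt{\min\{w(A),w(B)\}}.$$

Then $T_1\le T_0$ and $T_0+\sqrt\kappa\,T_1\le2\mathcal T(h)$. Also put

$$V(a,a')=\sum_mw_m\|\nabla f_m(a)-\nabla f_m(a')\|^2 .$$

The variance of a random vector $X$ means $\mathbb E\|X-\mathbb EX\|^2$.

**Lemma 2 (Gradient Collection).** *If $\mathcal T(h)<\infty$, there is a hub that can do the following for any points $a,a'$ it knows.*

*(i) For any $n\ge1$, it obtains $n$ independent unbiased estimates of $\nabla f(a)-\nabla f(a')$, each of variance at most $V(a,a')/n$, in expected time $O(\lambda^4nT_1)$.*

*(ii) It obtains $\nabla f(a)$ exactly, or announces $a$ to all nodes, in expected time $O(\lambda^2T_0)$.*

*These statements hold conditionally on everything before the call.*

*Proof.* See Appendix A.

Part (i) supplies the equivalent of $n^2$ samples in time proportional to $n$. Large batches are cheaper per sample, but they arrive late. The training procedure therefore uses every dyadic batch size.

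### B. Training Procedure

Set $J=\lceil\log_2\sqrt\kappa\rceil$ and

$$\alpha=\frac1{8\sqrt{\kappa(J+1)}},\qquad\chi=\Big(\sum_{j=0}^J2^{-j}\Big)^{-1},$$

$$\theta=\chi\alpha(J+1),\qquad\theta_j=\chi(2^{-j}-\alpha),\qquad\gamma=25L\theta .$$

**Algorithm 1 (Multiscale accelerated BFL).** Start with $z=a_0=\dots=a_J=0$ and empty buffers numbered $0,\dots,J-1$. Repeat the following $I=\lceil\alpha^{-1}\ln(80(J+1)/\epsilon)\rceil$ times.

1. Set $x=\theta z+\sum_{j=0}^J\theta_ja_j$. Write $b_0=x$ and $b_j=a_j$ for $j\ge1$.
2. Fill each empty buffer $j$ with $2^j$ estimates of $\nabla f(b_j)-\nabla f(b_{j+1})$, using Lemma 2(i). Obtain $\nabla f(a_J)$ if it is not already stored.
3. Remove the next estimate from each buffer. Let $g$ be their sum plus $\nabla f(a_J)$.
4. Set $z^+=(\gamma z-g)/(\gamma+\mu)$ and $y=x+\theta(z^+-z)$. Replace $z$ by $z^+$.
5. Independently for each $j$, with probability $2^{-j}$, set $a_j=y$ and empty the buffers that involve $a_j$.

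Finally, announce $a_0$.

### C. Hash Allocation

**Algorithm 2.** For $k=2,4,\dots,2^{\lambda-1}$, do the following.

1. Compute an $s_k$-decomposition, where $s_k=\delta+k\tau$.
2. In each class, keep the $k$ clusters of largest weight, or all clusters if there are fewer. Let $U_k$ be the union of the clusters not kept.
3. Divide hash rate $1/(2\lambda\tau)$ equally among the centers of the kept clusters.
4. If $U_k\ne\emptyset$, divide another $1/(2\lambda\tau)$ over $U_k$ in proportion to $w$.

Assign any unused rate arbitrarily.

The centers report exact sums over large clusters. The remaining nodes are sampled by the lottery.

## V. Performance Evaluation

We evaluate the formulas analytically. Unless stated otherwise, $\delta\le\tau$ and $w_m=1/M$.

### A. Rings and Tori

Consider a torus of fixed dimension $a$ with unit link latency, and let $1\le\tau\le M^{1/a}$. Among any $k$ disjoint sets, two are within distance $O((M/k)^{1/a})$ and one has weight at most $1/k$. Evenly spaced boxes attain both bounds up to constants. Maximizing (2) gives

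$$\mathcal T^\circ\asymp\tau\big(k_*+\sqrt{k_*\kappa}\big),\qquad k_*=(M/\tau^a)^{1/(a+1)}.$$

The network behaves like a finite sum with $k_*$ terms in place of $M$. Table I lists the values of (1) and (2) on a ring.

**Table I.** Minimax latency on a ring, up to logarithmic factors.

| Available communication | Latency |
|---|---|
| P2P links only | $M\sqrt\kappa$ |
| Ledger only, best allocation | $\tau M+\tau\sqrt{M\kappa}$ |
| Both, all hash power at one node | $M\sqrt\kappa$ |
| Both, best allocation | $\sqrt{M\tau}+\tau^{3/4}M^{1/4}\sqrt\kappa$ |

### B. Hash Power Proportional to Data

Let one node have no P2P links, and let the others be within distance $\tau/\sqrt M$ of each other. If $h$ is proportional to $w$, the isolated node has posting time $M\tau$, so $\mathcal T(h)\ge M\tau(1+\sqrt{\kappa/M})$. Formula (2) gives $\mathcal T^\circ\le3\tau(1+\sqrt{\kappa/M})$. This natural allocation can therefore lose a factor $M/3$ in (1).

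### C. Slow Ledgers

If $\delta$ is at least the P2P diameter, then $\rho(A,B)=d(A,B)$ for every $h$. Such a ledger improves the minimax latency by at most logarithmic factors. Polynomial gains require blocks to spread faster than ordinary messages cross the network.

## VI. Conclusion

This paper determined the minimax latency of BFL for smooth strongly convex losses on every network, up to logarithmic factors. It also gave a fixed hash allocation that matches every adaptive leader rule to the same precision.

The bounds are worst-case, and the hard losses are too large to upload within the budget. Offloading may still help for small datasets. The model omits congestion, computation time, forks and poisoning, and the results do not cover the nonconvex losses treated in [1].

## Appendix A: Proof of Lemma 2

Three facts follow directly from the definitions:

$$R(A)\le s\iff s\ge\delta\ \text{ and }\ s\,h(N_s(A))\ge1,\tag{3}$$

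$$A'\subseteq N_t(A)\implies R(A)\le R(A')+t,\tag{4}$$

$$d(A,B)>s\ \text{ and }\ R(A)>s\implies\min\{w(A),w(B)\}<(T_1/s)^2.\tag{5}$$

### A. Choice of the Hub

Let $\Gamma=210\lambda^{3/2}T_1$ and $p(s)=(\Gamma/s)^2$. Call $s$ a *ledger scale* if every set $A$ with $R(A)>s$ has $w(A)\le p(s)$.

**Lemma 3.** *Either every $s>0$ is a ledger scale, or there is a node $o$ such that each $s>0$ satisfies one of the following:*

- *$s$ is a ledger scale and $R(\{o\})\le s$;*
- *$w(\mathcal V\setminus N_s(o))\le p(s)$.*

*Proof.* Call $s$ *bad* if some $A$ has $R(A)>s$ and $w(A)>p(s)/36$. A scale that is not bad is a ledger scale, so assume that a bad scale exists. Let $O=N_r(o)$ be a ball of least radius with weight at least $1/2$. We show that such a ball exists and that every bad $s$ satisfies

$$r\le3s/20,\qquad R(\{o\})>4s/5.\tag{6}$$

Let $A$ witness that $s$ is bad. Put $t=s/(20\lambda)$ and $\beta=(T_1/t)^2$. Then $w(A)>3\lambda\beta$. Hence $\beta<1/2$, and some class of a $t$-decomposition meets $A$ in weight greater than $3\beta$.

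Suppose each cluster of this class met $A$ in weight less than $\beta$. Grouping these intersections would give two subsets of $A$, more than $2t$ apart, each of weight at least $\beta$. This contradicts (5). So some cluster meets $A$ in a set $A'$ with $w(A')\ge\beta$.

By (5), the complement of $N_t(A')$ has weight less than $\beta$. Thus $N_t(A')$ has weight greater than $1/2$. It lies in a ball of radius $3\lambda t$, so $r\le3\lambda t$. It also meets $O$, so $d(A,o)\le t+r\le s/5$. Now (4) gives (6).

By (6), no $s\ge2R(\{o\})$ is bad, so these scales satisfy the first alternative. Scales $s\le\Gamma$ trivially satisfy the second.

It remains to treat $\Gamma<s<2R(\{o\})$. Applying (6) to any bad scale gives $r<\frac3{16}R(\{o\})$, so $R(O)\ge R(\{o\})-r>s/3$. Also $w(O)\ge1/2>p(s/3)/36$. Hence $s/3$ is bad, and (6) gives $r\le s/20$. Apply (5) at scale $s/3$ to $O$ and $\mathcal V\setminus N_s(o)$. The latter set has weight less than $(3T_1/s)^2\le p(s)$. ∎

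The hub is the ledger in the first case of Lemma 3, and the node $o$ in the second.

### B. Collection at One Scale

Let each node $m$ compute a vector $g_m$ on request. Put $V_U=\sum_{m\in U}w_m\|g_m\|^2$.

**Lemma 4.** *For each $s>\Gamma$ there is a fixed set $Z_s$, with $w(Z_s)\le\lambda p(s)$, that has the following property. For any $n$, the hub obtains in expected time $O(\lambda^2s)$ a list of $n$ independent unbiased estimates of $\sum_{m\notin Z_s}w_mg_m$. Each has variance at most $2np(s)V_{\mathcal V}$.*

*Proof.* Under the second alternative of Lemma 3, take $Z_s=\mathcal V\setminus N_s(o)$. The hub obtains the exact sum over P2P links in time $2s$.

Otherwise $s$ is a ledger scale. Since $p=p(s)<1$, we have $\delta\le R(\mathcal V)\le s$. If the hub is $o$, it publishes its request in expected time at most $3s$.

Take an $s$-decomposition and treat the classes one after another. Within a class, the neighborhoods $N_s(S)$ of the clusters $S$ are disjoint. Put $H_S=s\,h(N_s(S))$, and call $S$

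- *exact* if $H_S\ge1/2$;
- *sampled* if $H_S<1/2$ and $w(S)\le2pH_S$;
- *deferred* otherwise.

In one class, the deferred clusters satisfy $\sum_SH_S<1$. If not, some subfamily would have $\sum_SH_S\in[1/2,1)$. Its union would have weight greater than $p$ and, by (3), posting time greater than $s$. This is impossible at a ledger scale. The union of all deferred clusters of the class therefore has posting time greater than $s$, and so has weight at most $p$. Let $Z_s$ be the union of the deferred clusters of all classes.

Every other cluster forms $G_S=\sum_{m\in S}w_mg_m$ at its center and sends it to $N_s(S)$, in time $O(\lambda s)$. A window of length $s$ then opens, during which the miners in $N_s(S)$ put $G_S$ in their blocks. Mining continues until every exact cluster has appeared, which takes expected time at most $2s(1+\ln M)$. The ledger shows all nodes when the class is finished.

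Split the window into $n$ equal parts. Let $P_{S,l}$ count the blocks mined in $N_s(S)$ during part $l$. These counts are independent Poisson variables with means $H_S/n$. Estimate $l$, summed over all classes, is

$$\sum_{S\text{ exact}}G_S+\sum_{S\text{ sampled}}\frac{nP_{S,l}}{H_S}\,G_S .$$

It is unbiased. Since $\|G_S\|^2\le w(S)V_S$, its variance is

$$\sum_{S\text{ sampled}}\frac{n\|G_S\|^2}{H_S}\le2npV_{\mathcal V}.\qquad∎$$

### C. Removing the Bias

To prove Lemma 2(i), take $g_m=\nabla f_m(a)-\nabla f_m(a')$ and $\sigma_i=2^{i+1}\sqrt\lambda\,n\Gamma$ for $i\ge0$. Then $p(\sigma_i)=4^{-i}/(4\lambda n^2)$.

Let $Y_i$ consist of the nodes $m$ for which $i$ is the least index with $m\notin Z_{\sigma_i}$. These sets partition $\mathcal V$, because $Z_{\sigma_i}$ is eventually empty. For $i\ge1$ we have $w(Y_i)\le4^{-i}/n^2$.

Apply Lemma 4 at scale $\sigma_0$, with the vectors set to zero outside $Y_0$. This gives $n$ estimates, each of variance at most $V_{Y_0}/n$.

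For each estimate and each nonempty $Y_i$ with $i\ge1$, independently add a correction with probability $q_i=2\cdot4^{-i}/n$. To form it, apply Lemma 4 at scale $\sigma_i$ to obtain one estimate for the vectors restricted to $Y_i$, and divide the result by $q_i$. Including the coin toss, the correction has mean $\sum_{m\in Y_i}w_mg_m$ and second moment at most

$$\frac{w(Y_i)+2p(\sigma_i)}{q_i}\,V_{Y_i}\le\frac{V_{Y_i}}n .$$

The corrected estimates are independent and unbiased, with variance at most $V(a,a')/n$. The expected time is

$$O(\lambda^2)\Big(\sigma_0+n\sum_{i\ge1}q_i\sigma_i\Big)=O(\lambda^2\sigma_0)=O(\lambda^4nT_1).$$

For part (ii), suppose first that $R(\{m\})\le T_0$ for all $m$. Then any node can publish in expected time $3T_0$. Moreover, every cluster at scale $T_0$ is exact, so the ledger procedure above returns the exact gradient.

Otherwise some $m$ has $R(\{m\})>T_0$, which forces $d(m,v)\le T_0$ for all $v$. Both tasks then take time $O(T_0)$ over P2P links. If the hub is the ledger, then $R(\mathcal V)\le\Gamma$, so by (4) the result can be published in expected time $O(T_0+\Gamma)=O(\lambda^2T_0)$. ∎

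## Appendix B: Proof of Theorem 1(a)

Assume $\mathcal T(h)<\infty$. The parameters satisfy $\theta+\sum_j\theta_j=1$, $1/2<\chi\le1$ and $\alpha\le2^{-J-1}$. Hence $\theta_j\ge2^{-j}/4$. Write

$$E_j=f(a_j)-f(x)-\langle\nabla f(x),a_j-x\rangle\ge0 .$$

Convexity and smoothness of the local losses give $V(a_j,x)\le2LE_j$.

*Variance.* Condition on all earlier coins of step 5 and all estimates already removed from the buffers. These determine the iterates. Neither unused estimates nor elapsed time affect the iterates. The estimates removed in step 3 are therefore conditionally independent, with the means and variances of Lemma 2.

Their means telescope, so $\xi=g-\nabla f(x)$ has mean zero. Using $V(a_j,a_{j+1})\le2V(a_j,x)+2V(a_{j+1},x)$, we obtain

$$\mathbb E\|\xi\|^2\le\sum_{j=0}^{J-1}2^{-j}V(b_j,b_{j+1})\le6\sum_{j=1}^J2^{-j}V(a_j,x)\le48L\sum_{j=1}^J\theta_jE_j.\tag{7}$$

*One step.* Let $\psi=\frac\mu2\|\cdot\|^2$, and let $x^*$ minimize $F$. Note that $y=\theta z^++\sum_j\theta_ja_j$, and that

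$$-\theta\langle\xi,z^+-z\rangle\le\frac{\|\xi\|^2}{48L}+12L\theta^2\|z^+-z\|^2 .$$

Smoothness of $f$ and convexity of $\psi$ therefore give

$$F(y)\le f(x)+\sum_j\theta_j\psi(a_j)+\frac{\|\xi\|^2}{48L}+\theta\Big[\langle g,z^+-z\rangle+\psi(z^+)+\frac\gamma2\|z^+-z\|^2\Big].$$

The point $z^+$ minimizes the $(\gamma+\mu)$-strongly convex function in brackets. The bracket is thus at most

$$\langle g,x^*-z\rangle+\psi(x^*)+\frac\gamma2\|z-x^*\|^2-\frac{\gamma+\mu}2\|z^+-x^*\|^2 .$$

Since $\theta(x-z)=\sum_j\theta_j(a_j-x)$, convexity gives

$$\theta\langle\nabla f(x),x^*-z\rangle\le\theta f(x^*)+\sum_j\theta_j\big(f(a_j)-E_j\big)-f(x).$$

Take expectations and use (7). With $e(\cdot)=F(\cdot)-F^*$, the result is

$$\mathbb E\Big[e(y)+\frac{\theta(\gamma+\mu)}2\|z^+-x^*\|^2\Big]\le\sum_j\theta_je(a_j)+\frac{\theta\gamma}2\|z-x^*\|^2.\tag{8}$$

*Contraction.* Define

$$\Psi=\chi\sum_{j=0}^Je(a_j)+\frac{\theta(\gamma+\mu)}2\|z-x^*\|^2 .$$

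After step 5, the first term has expectation $\chi\sum_j(1-2^{-j})e(a_j)+\mathbb E\,e(y)$. Now $\chi(1-2^{-j})+\theta_j=(1-\alpha)\chi$. Also $\alpha\gamma\le25\mu/64\le(1-\alpha)\mu$, so $\gamma\le(1-\alpha)(\gamma+\mu)$. Hence (8) gives $\mathbb E\Psi^+\le(1-\alpha)\Psi$.

Initially $\Psi\le2(J+1)\Delta$, because $\frac\mu2\|x^*\|^2\le\Delta$ and $\gamma+\mu\le\mu/\alpha$. After $I$ iterations,

$$\mathbb E\,e(a_0)\le4(J+1)(1-\alpha)^I\Delta\le\epsilon\Delta/20 .$$

*Time.* In expectation, buffer $j$ is filled at most $1+3I2^{-j}$ times, and at most $1+I2^{-J}$ exact gradients are needed. Since $I\ge2^J\ge\sqrt\kappa$, Lemma 2 bounds the expected total time by

$$O\big(\lambda^4JI\,T_1+\lambda^2I\,T_0/\sqrt\kappa\big)=O\big(\lambda^4J^2\log(1/\epsilon)\,\mathcal T(h)\big).$$

Markov's inequality, applied to the error and to the time, completes the proof. ∎

## Appendix C: Proofs of Theorems 1(b) and 2(b)

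Fix $\ell>0$ and a protocol of latency $T$. Call a block *critical for $A$* if $\delta\le\ell$ and its author lies in $N_\ell(A)$.

**Lemma 5.** *Let $A_1,B_1,\dots,A_q,B_q$ be disjoint sets of weight at least $p$, with $d(A_i,B_j)>\ell$ for all $i,j$. Suppose that on every input, the expected number of blocks critical for $A_i$ up to time $T$, averaged over $i$, is at most $2T/\ell$. Under the conditions of Theorem 1(b),*

$$T\ge c\,\ell\,(1+\sqrt{\kappa p}).$$

We first deduce the two theorems.

For Theorem 1(b), take a pair in (1) with $\rho(A,B)>0$ and $R(A)\ge R(B)$. Let $q=1$ and take any $\ell<\rho(A,B)$. By (3), either $\delta>\ell$ or $h(N_\ell(A))<1/\ell$. So Lemma 5 applies.

For Theorem 2(b), take a family of $k$ disjoint sets in (2). Let $3\ell$ be the first factor in (2), and form $q=\lfloor k/2\rfloor\ge k/3$ pairs. The $\ell$-neighborhoods of the sets are disjoint, so each block is critical for at most one set. If $\delta>\ell$, no block is critical. Otherwise $k\tau\ge2\ell$, and the average is at most $T/(q\tau)\le2T/\ell$. Again Lemma 5 applies.

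The rest of this appendix proves Lemma 5.

### A. Two-Party Simulation

Fix a node $v_0\in B_1$ and an index $i$. Alice knows the losses in $A_i$, and Bob knows those in $B_i$. All other losses and all randomness are public.

Divide $[0,T]$ into epochs. An epoch that starts at $t_0$ ends at the earliest of $t_0+\ell$, $T$, and the creation of the next block critical for $A_i$. Each epoch includes its right endpoint. With $X$ critical blocks, there are at most $T/\ell+X+1$ epochs.

Suppose both players know all transmissions of earlier epochs. We claim that for each time $t$ in the current epoch, Bob can compute the visible ledger and the state of every node $v$ with $d(A_i,v)>t-t_0$. The proof is by induction on time.

- A message sent by $u$ at time $t'$ in this epoch, and received by $v$ by time $t$, satisfies $d(A_i,u)\ge d(A_i,v)-d(u,v)>t'-t_0$. Bob has therefore computed it.
- A block that is created in this epoch and becomes visible in it requires $\delta\le\ell$. It is not critical, since $\delta>0$ and a critical block ends the epoch. Its author thus lies outside $N_\ell(A_i)$, and Bob has computed it.

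Bob also knows who authors each block, so he recognizes the end of the epoch. He sends Alice the transmissions made by $B_i$. Alice can then compute the whole epoch, and she replies with the transmissions made by $A_i$.

Bob thus learns the output of $v_0$ using two messages per epoch. If $T<\ell$ and no block is critical, he computes it without hearing from Alice.

### B. The Bound $T\ge\ell/20$

Draw independent uniform signs $\zeta_1,\dots,\zeta_q$. Give each node of $A_i$ the loss $-\mu a\zeta_ix_i/w(A_i)$, where $q\mu a^2/2=\Delta$. All other losses are zero. A successful output has the wrong sign in at most $\epsilon q$ of these $q$ coordinates. For uniform $i$, node $v_0$ therefore recovers $\zeta_i$ with probability at least $0.9(1-\epsilon)$.

If $T<\ell/20$, then with probability at least $0.9$ no block is critical for $A_i$. Bob determines this event, and the output on it, without knowing $\zeta_i$. The recovery probability is then at most $0.55$, a contradiction.

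### C. A Convex Encoding of Pointer Chasing

In pointer chasing, Alice and Bob each hold a map $[N]\to[N]$. Starting from $1$, the maps are applied alternately, $K$ times in total. We use the following result.

**Theorem (Nisan and Wigderson [17]).** *A public-coin protocol with at most $K-1$ messages that finds the final pointer with probability at least $2/3$ on every input must exchange $\Omega(N/K^2-K\log N)$ bits.*

Let $K=\lfloor\sqrt{\kappa p/(8\cdot10^4)}\rfloor$. If $K<10$, the preceding subsection proves Lemma 5. Otherwise put

$$n=2K,\qquad\nu=10^{-4}/n^2,\qquad\eta=10^{-4}/n,\qquad N=\lceil CKQ\rceil^4 .$$

Choose unit vectors $u_1,\dots,u_N$ with $|\langle u_j,u_{j'}\rangle|\le\eta$ for $j\ne j'$. Normalized random sign vectors in dimension $O(\eta^{-2}\log N)$ suffice.

Let $\pi_t$ be Alice's map for odd $t\le K$, Bob's map for even $t\le K$, and the identity for $K<t<n$. Put $j_1=1$ and $j_{t+1}=\pi_t(j_t)$. The last $K$ of these indices all equal the final pointer.

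For $x=(x_1,\dots,x_n)$, with each $x_t$ in the space of the $u_j$, define

$$\phi_t(x)=\max_{j\in[N]}\big(\langle x_t,u_j\rangle-\langle x_{t+1},u_{\pi_t(j)}\rangle\big)_+,$$

$$G_t(x)=\min_{x'}\Big\{\tfrac12\phi_t(x')^2+\|x-x'\|^2\Big\}.$$

The Moreau envelope $G_t$ is convex and $2$-smooth, and it depends only on $(x_t,x_{t+1})$. Since $\phi_t$ is $\sqrt2$-Lipschitz,

$$\phi_t^2/4\le G_t\le\phi_t^2/2.$$

Let $G=\sum_{t<n}G_t$ and

$$\Phi(x)=G(x)+\frac\nu2\|x\|^2-\nu n\langle x_1,u_1\rangle .$$

At $\bar x=(u_{j_1},\dots,u_{j_n})$ we have $\phi_t\le2\eta$. Hence $\min\Phi\le2n\eta^2-\nu n/2$.

For any $x$ and $t$, telescoping and the Cauchy–Schwarz inequality give

$$\langle x_1,u_1\rangle-\langle x_t,u_{j_t}\rangle\le\sum_{t'<n}\phi_{t'}(x)\le2\sqrt{nG(x)} .$$

Sum over $t$, and use $G-2\nu n^{3/2}\sqrt G\ge-\nu^2n^3$. This yields

$$\Phi(x)\ge\frac\nu2\|x-\bar x\|^2-\frac{\nu n}2-\nu^2n^3 .$$

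In particular, $\Phi(0)-\min\Phi\le\nu n$. Moreover,

$$\Phi(x)-\min\Phi\le10\epsilon\nu n\ \implies\ \|x-\bar x\|^2\le(20\epsilon+6\cdot10^{-4})\,n<n/16.\tag{9}$$

In that case, fewer than $K/2$ indices $t$ have $\|x_t-u_{j_t}\|\ge1/2$. The $u_j$ are more than distance $1$ apart. Rounding each of the last $K$ components to the nearest $u_j$ and taking a majority therefore recovers the final pointer.

### D. Completion of the Proof of Lemma 5

Place $q$ pointer-chasing instances on disjoint groups of coordinates, and set

$$F(x)=\frac{\mu a^2}\nu\sum_{i=1}^q\Phi_i\big(x^{(i)}/a\big),\qquad q\mu a^2n=\Delta .$$

The quadratic terms form the regularizer, which also acts on any unused coordinates. Each node of $A_i$ holds the linear term and the odd terms $G_t$ of the $i$-th summand, divided by $w(A_i)$. Each node of $B_i$ holds the even terms, divided by $w(B_i)$. All other losses are zero.

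The terms $G_t$ held by one node act on disjoint coordinates. Each local loss is thus convex, with smoothness at most $2\mu/(\nu p)\le L$. So Assumption 1 holds. Since $qn^2\le q\kappa p\le\kappa$, the dimension used is $O(qn^3\log N)=O(\kappa^{3/2}\log(\kappa Q))$.

Fix any distribution of pointer-chasing inputs. Alice and Bob place their input at a uniformly random position $i$. They draw the other $q-1$ inputs publicly and independently from the same distribution. The index $i$ is then independent of the execution.

With probability at least $0.9$, the output of $v_0$ is successful. A successful output satisfies the premise of (9) for at least $0.9q$ positions. By Markov's inequality, $X\le20T/\ell$ except with probability $0.1$.

Stop the simulation if $X$ exceeds this bound, and otherwise let Bob announce the decoded pointer. This protocol succeeds with probability at least $0.81-0.1>2/3$. It uses at most $42T/\ell+3$ messages.

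Suppose this number were at most $K-1$. The protocol would then exchange $O(KQ)$ bits. Since the input distribution was arbitrary, the minimax theorem would give a public-coin protocol with these bounds on every input. Our choice of $N$ contradicts the Nisan–Wigderson theorem. Hence $T\ge(K-4)\ell/42$, which together with $T\ge\ell/20$ proves the lemma. ∎

## Appendix D: Proof of Theorem 2(a)

Algorithm 2 assigns total rate at most $1/\tau$ before the final arbitrary assignment. Write $\omega_k=w(U_k)$. We first show that whenever $U_k\ne\emptyset$,

$$\mathcal T^\circ\ge s_k\Big(1+\sqrt{\frac{\kappa\,\omega_k}{2\lambda k}}\Big).\tag{10}$$

Put $b=\omega_k/(2\lambda k)$. In some class, the clusters not kept have total weight at least $2kb$. If the $k$ kept clusters of this class all have weight at least $b$, use them in (2). Otherwise each cluster not kept has weight less than $b$, and greedy grouping produces $k$ unions with weights in $[b,2b)$. In both cases the $k$ sets are more than $2s_k$ apart. This proves (10).

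Next we bound the posting times under $h^*$. If $A\not\subseteq U_k$, then $A$ is within distance $2\lambda s_k$ of a kept center, whose rate is at least $1/(2\lambda^2k\tau)$. Hence

$$R(A)\le2\lambda^2s_k.\tag{11}$$

If $A\subseteq U_k$, then $h^*(A)\ge w(A)/(2\lambda\tau\omega_k)$. Hence

$$R(A)\le\max\{\delta,\ 2\lambda\tau\omega_k/w(A)\}.\tag{12}$$

Now take a pair in (1) with $R(A)\ge R(B)$. If $R(A)\le2\lambda^2s_2$, then

$$\rho(A,B)\le2\lambda^2\min\{d(A,B),\ \delta+2\tau\}.$$

The case $k=2$ of (2) bounds the contribution of this pair by $2\lambda^2\mathcal T^\circ$.

Otherwise $R(A)>\delta$, and (11) shows that $A\subseteq U_2$. The last set $U_k$ is empty, so there is a $k$ with $A\subseteq U_k$ and $A\not\subseteq U_{2k}$. Since $s_{2k}\le2s_k$ and $\tau\le s_k/k$, inequalities (11) and (12) give

$$R(A)\le4\lambda^2s_k,\qquad R(A)\,w(A)\le\frac{2\lambda s_k\omega_k}k .$$

Multiplying these and taking square roots yields

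$$R(A)\sqrt{w(A)}\le4\lambda^2s_k\sqrt{\frac{\omega_k}{2\lambda k}}.$$

By (10), the pair contributes at most $4\lambda^2\mathcal T^\circ$ to (1). ∎
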